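\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{When Two Greedy Choices Are Worse Than One:\\
Decentralized Coded Caching with Departures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized coded caching when users arrive and depart. In the translation scheme of Chen, Shanmugam and Dimakis, each of at most $K$ users samples two of $K'$ virtual caches and stores the less used one. The rate is proportional to the largest number of users sharing a cache. Without departures, this number exceeds $K/K'$ by only $O(\ln\ln K')$. With departures, their guarantee loses a constant factor.

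We prove a limit on how far this guarantee can be improved. For large $K'$ and $K'\,\mathrm{polylog}(K')\le K\le (K')^7$, we construct an oblivious sequence of polynomially many arrivals and departures that forces an excess of $\max\{\sqrt{K/K'},\,K^{5/7}/K'\}$, up to polylogarithmic factors. Thus, in the worst case, the second sample saves at most a polylogarithmic factor over independent placement anywhere in this range. Once $K\ge (K')^{7/3+\epsilon}$, it makes the excess polynomially \emph{larger}. At $K=(K')^7$ the bound is $(K/K')^{2/3}$, and there it is tight up to polylogarithmic factors.
\end{abstract}

\section{Introduction}
Caches at the wireless edge reduce peak traffic in two ways. They serve part of a request locally, and they let one coded broadcast serve many users at once. Maddah-Ali and Niesen quantified the second benefit, first for centrally designed caches \cite{mn1} and then for caches filled independently at random \cite{mn2}. Independent caches let users come and go freely. However, with that random placement and clique cover delivery, the file size must grow exponentially in the coding gain $g$ \cite{finite}.

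One remedy is to design a centralized scheme for $K'$ virtual users and let each real user copy a virtual cache. Jin et al.\ \cite{jin} choose this cache uniformly at random. Chen, Shanmugam and Dimakis \cite{csd} let each user sample two virtual caches and take the less used one, at a cost of $O(\log K)$ bits of coordination. Their translation gives file sizes subexponential in $g$. The same greedy rule has been applied to shared caches \cite{malik}.

The rate of the translation is governed by the \emph{excess}, the amount by which the number of users on the most used cache exceeds $K/K'$. With one sample the excess is of order $\sqrt{(K/K')\ln K'}$ when $K\ge K'\ln K'$. With two samples and no departures it is $O(\ln\ln K')$ \cite{abku,bcsv}. This saving is what the coordination pays for. For oblivious arrivals and departures, Theorem IV.7 of \cite{csd}, which builds on \cite{cole}, bounds the largest load by $O(K/K')+\log_2\ln K'$. That bound does not say whether the saving survives.

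The closest earlier work is by Bansal and Kuszmaul \cite{bk}. For $K'=4$ they force an excess of $\Omega(\sqrt K)$, which matches one sample. Their extension to general $K'$ gives at most $\sqrt K/\mathrm{poly}(K')$. They also design a non-greedy rule with excess $O(\log K)$. Later work considers random departures \cite{bfkn} or allows balls to be moved \cite{bkss}. To our knowledge, no lower bound polynomial in $K/K'$ was known for the greedy rule when $K$ is nearly linear in $K'$. Nor was the rule known to be polynomially worse than one sample when every arrival draws fresh samples.

\textbf{Our Contributions:} Let $K'$ be large and $K'\ln^{40}K'\le K\le (K')^7$. The symbols $\tilde\Omega$ and $\tilde O$ hide powers of $\ln K'$.
\begin{enumerate}
\item We give an oblivious sequence of polynomial length on which the greedy rule has excess $\tilde\Omega(\sqrt{K/K'})$. So departures can erase the saving, up to polylogarithmic factors, throughout this range.
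\item The same sequence forces an excess of $\tilde\Omega(K^{5/7}/K')$. For fixed $\epsilon>0$ and $K\ge(K')^{7/3+\epsilon}$, this is polynomially larger than the excess of a single uniform sample. A short upper bound shows that it is tight at $K=(K')^7$, up to polylogarithmic factors.
\item Both bounds become additive losses in the rate of \cite{csd}. For the virtual caches of \cite{mn1} and at least $K$ files, no change of delivery scheme removes the loss.
\end{enumerate}

From \cite{bk} we take the plan of opening large load differences and then deleting the balls placed while the greedy rule closes them. We carry this out for many bins at once, and then repeatedly refill the system, keeping only the last arrival. The main new step shows that a long greedy run cannot end both well balanced and with a predictable order of the bins.

\section{Problem Setting}
\subsection{Coded Caching Problem}
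A server holds $N$ files and broadcasts to at most $K$ users, each with a cache of size $M$ files. Caches are filled before the demands are known. The \emph{rate} is the broadcast length, in files, for the worst demands. The ratio $M/N\in(0,1)$ is constant.

Fix a centralized scheme with caches $C_1,\ldots,C_{K'}$ and rate $R_c$. Suppose $X_k$ real users store $C_k$. The delivery scheme of \cite{csd} serves one user per cache in each pass, and has rate \cite[Lemma IV.1]{csd}
\begin{equation}\label{eq:rate}
R_d=R_c\max_k X_k .
\end{equation}
For constant $R_c$ and target gain $g$, one takes $K'=gR_c/(1-M/N)$. Then $R_cK/K'=K(1-M/N)/g$.

\subsection{Two placement rules}
\begin{enumerate}
\item \textit{One choice.} A new user stores a uniformly random $C_k$. This is of Type A in the terminology of \cite{csd}.
\item \textit{Greedy.} A new user draws fresh independent uniform indices $u_1,u_2$. It stores $C_{u_1}$ if $X_{u_1}\le X_{u_2}$, and $C_{u_2}$ otherwise. This is the Type B rule of \cite{csd}.
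\end{enumerate}

\subsection{Objective}
An \emph{oblivious sequence} is a list of arrivals and departures fixed independently of the users' samples. It starts from the empty system, each departure names an earlier arrival, and at most $K$ users are ever present. We ask how large such a sequence, of length polynomial in $K'$, can make the excess $\max_kX_k-K/K'$ under Greedy.

The benchmark is one choice. There each $X_k$ is always binomial with mean at most $K/K'$. For $K\ge K'\ln K'$, the excess is therefore $O(\sqrt{(K/K')\ln K'})$ throughout the sequence, with high probability.

\section{Preliminary}
\subsection{Balls and bins in terms of ranks}
Users are balls and virtual caches are bins. Write
\[
m=K,\qquad n=K',\qquad \lambda=m/n,\qquad L=\ln^2 n .
\]
Throughout, $n$ is large, and $c,C$ are positive absolute constants that may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cL}$. Union bounds over $n^{O(1)}$ such events preserve this property. Failure contributes $o(1)$ to the expectation of any quantity bounded by $n^{O(1)}$.

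For a load vector $x\in\mathbb Z^n$ with average $\bar x$, the \emph{spread} is $\max_i x_i-\min_i x_i$ and the \emph{gap} is $\Gamma(x)=\max_ix_i-\bar x$. When $m$ balls are present, the gap equals the excess. Greedy puts the next ball in bin $i$ with probability
\begin{equation}\label{eq:p}
p_i(x)=\frac1{n^2}\sum_{j=1}^n\bigl(1+\sgn(x_j-x_i)\bigr)\le\frac2n .
\end{equation}
The rule is symmetric in the bins. Hence, once two bins are tied, their futures under further insertions are exchangeable.

We use an equivalent description. Before each insertion, rank the bins from heaviest (rank $1$) to lightest, breaking ties uniformly at random. Let $\rho(i)$ be the rank of bin $i$. Draw an independent $J$ with
\[
\Pr(J\le k)=Q(k)\triangleq k^2/n^2,\qquad \Pr(J=k)=\pi_k\triangleq(2k-1)/n^2,
\]
and put the ball in the bin of rank $J$. Let $\bar J=\E J$. Any two permutations $\rho,\nu$ of $[n]$ have the same Euclidean norm, so
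\begin{equation}\label{eq:waste}
\bar J-\sum_i\pi_{\rho(i)}\nu(i)=\frac2{n^2}\langle\rho,\rho-\nu\rangle=\frac{\|\rho-\nu\|^2}{n^2}.
\end{equation}

\subsection{Runs without deletions}
In a run of insertions, $x(s)$ and $\rho_s$ denote the loads and the ranking after $s$ balls. We use the following drift bound of Peres, Talwar and Wieder.

\begin{lemma}[\cite{ptw}]\label{lem:ptw}
There are absolute constants $\alpha,c_0,C_0>0$ such that $\Phi(x)=\sum_i\cosh(\alpha(x_i-\bar x))$ satisfies
$\E[\Phi(x(s+1))\mid x(s)]\le(1-c_0/n)\Phi(x(s))+C_0$ for every value of $x(s)$.
\end{lemma}

The next two lemmas describe long and short runs. All proofs are in the Appendix.

\begin{lemma}\label{lem:balance}
There is a constant $C_1$ with the following property. Start with spread at most $D$ and insert $t$ balls, where $C_1n(D+L^3)\le t\le n^7$. Then w.o.p.\ the final spread is at most $L$, and every two bins are tied at some moment of the run.
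\end{lemma}

\begin{lemma}\label{lem:track}
Let $nL\le u\le n^7$, $t\le u$ and $\gamma>0$. Suppose $\|x(0)-y\|_\infty\le\delta$, where $y\in\mathbb R^n$ satisfies $y_i-y_{i+1}\ge\gamma+2t/n^2$ for all $i<n$. Then w.o.p., for all $i$ and all $s\le t$,
\[
|\rho_s(i)-i|\le 2\bigl(\delta+5\sqrt{Lu/n}\bigr)/\gamma .
\]
\end{lemma}

\section{Our Lower Bound}
\subsection{The sequence of arrivals and departures}
Assume $nL^{20}\le m\le n^7$, and set
\[
\ell=\lfloor\lambda/4\rfloor,\qquad P=\lfloor\lambda/L^2\rfloor,\qquad a=2\lfloor m/(2L^{14})\rfloor .
\]
Algorithm~\ref{alg} gives the sequence. It flips its own coins but never sees a sample or a load, and it never holds more than $m$ balls. (To begin with $K$ arrivals, as in \cite{csd}, first insert and delete $m$ balls.)

\begin{algorithm}[ht]
\caption{Oblivious adversary}\label{alg}
\begin{algorithmic}
\Procedure{Spread}{}
\For{$r=1,\ldots,P$}
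\State Insert a first batch of $n\ell$ balls, then a second batch of $n\ell$ balls.
\State Delete all balls from earlier rounds.
\State Delete each ball of the second batch independently with probability $1/2$.
\EndFor
\EndProcedure
\Procedure{Mark}{}
\State Insert balls until $m$ are present, and mark the first $a$ of them.
\EndProcedure
\Procedure{Replace}{}
\State Delete the marked balls.
\For{$t=a-1,a-2,\ldots,0$}
\State Insert $t+1$ balls, which fills the system. Delete the first $t$ of them.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\textbf{Spreading:} In each round the first batch cancels the current imbalance, and so records its negative. The thinned second batch adds fresh noise. Up to sign, the loads perform a random walk. They end far apart, in an order $\nu$ that the adversary does not know.

\textbf{Marking:} Define the \emph{waste} of a ball in bin $i$ as $\bar J-\nu(i)$. By \eqref{eq:waste}, a ball inserted under ranking $\rho$ has expected waste $\|\rho-\nu\|^2/n^2$. The marked balls arrive while the ranking is still close to $\nu$, so they have little waste.

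\textbf{Replacing:} Each survivor arrives at the end of a refill. After a long refill, either the gap is already large or noise has disturbed the ranking. In the second case the survivor has much more waste than a marked ball. The replacement therefore moves load toward the bins that come early in $\nu$.

\subsection{Analysis of the sequence}
\begin{lemma}\label{lem:mark}
There is a random permutation $\nu$, determined by the end of \textsc{Spread}, such that the ranking $\rho$ seen by each marked ball satisfies
\[
\E\|\rho-\nu\|^2\le CL^3(n+n^3/\lambda).
\]
Moreover, w.o.p.\ the spread at the end of \textsc{Mark} is at most $L$.
\end{lemma}

The next lemma is the main step. It holds from every initial state.

\begin{lemma}\label{lem:key}
Fix any $x(0)\in\mathbb Z^n$, any permutation $\nu$ and any $t\le n^7$. Let $I=\E\|\rho_t-\nu\|^2$.
\begin{enumerate}
\item[(a)] If $1\le\sigma\le n/L$, $t\ge n\sigma$ and $\E\Gamma(x(t))\le\sigma$, then $I\ge cn^3/\sigma$.
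\item[(b)] If $t\ge n^{7/3}$ and $\E\Gamma(x(t))\le t^{5/7}/(nL^8)$, then $I\ge cn^3t^{-2/7}$.
\end{enumerate}
\end{lemma}

Part (a) uses the many ties that a small gap forces. Part (b) uses noise accumulated over the whole run, which creates further ties near its end.

\begin{theorem}\label{thm:main}
Let $K'$ be sufficiently large and $K'\ln^{40}K'\le K\le(K')^7$. Put
\[
\Delta=\frac{1}{\ln^{40}K'}\max\Bigl\{\sqrt{K/K'},\ \frac{K^{5/7}}{K'}\Bigr\}.
\]
\begin{enumerate}
\item[(a)] There is an oblivious sequence of at most $K^2$ steps that ends with $K$ users present and $\E\max_kX_k\ge K/K'+\Delta$ under Greedy.
\item[(b)] There is an oblivious sequence of at most $K^4$ steps during which, with probability at least $1-(K')^{-\ln K'}$, Greedy reaches a state with $K$ users and $\max_kX_k\ge K/K'+\Delta$.
\end{enumerate}
\end{theorem}

We have not optimized the power of the logarithm. The theorem is consistent with the constant-factor statement of \cite[Theorem IV.7]{csd}. It does rule out the sharper bound $K/K'+\ln\ln K'/\ln 2+O(1)$ written at the end of that theorem's proof, already for $K=K'\,\mathrm{polylog}(K')$.

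\begin{corollary}\label{cor}
Consider the state reached in Theorem~\ref{thm:main}(b).
\begin{enumerate}
\item[(a)] For constant $R_c$ and $K'=gR_c/(1-M/N)$, the scheme of \cite{csd} has rate
\[
R_d\ge\frac{K(1-M/N)}g+\tilde\Omega\Bigl(\max\Bigl\{\sqrt{K/g},\ \frac{K^{5/7}}g\Bigr\}\Bigr).
\]
\item[(b)] Suppose the virtual caches are those of \cite{mn1}, with $\tau=K'M/N$ an integer and $R_c=(K'-\tau)/(\tau+1)$. If $N\ge K$, every delivery scheme has rate at least $R_cK/K'+\frac MN(1-\frac MN)\Delta$.
\end{enumerate}
\end{corollary}

\subsection{Tightness at the end of the range}
\begin{theorem}\label{thm:upper}
Fix a constant $c_2$, and let $K'$ be large and $K\ge K'\ln^2K'$. On any oblivious sequence of at most $(K')^{c_2}$ steps, w.o.p.\ the excess of Greedy never exceeds $C\sqrt{KK'}\ln K'$.
\end{theorem}

At $K=(K')^7$, Theorems~\ref{thm:main} and \ref{thm:upper} give $\tilde\Omega((K')^4)$ and $\tilde O((K')^4)$. The worst-case excess there is $(K/K')^{2/3}$ up to polylogarithmic factors, against $(K/K')^{1/2}$ for one choice.

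\section{Conclusion}
For $K'\,\mathrm{polylog}(K')\le K\le(K')^7$, oblivious departures can remove all but a polylogarithmic factor of the advantage of greedy cache assignment. From $K=(K')^{7/3+\epsilon}$ on, they can make its excess polynomially larger than that of independent placement. The loss we prove is additive and of lower order than $K/g$. It comes from the greedy comparison, since the rule of \cite{bk} avoids it with the same two samples. We do not know whether the exponents are tight below $K=(K')^7$.

\appendix

\subsection{Proof of Lemma~\ref{lem:balance}}
Iterating Lemma~\ref{lem:ptw} gives $\E\Phi(x(s))\le ne^{\alpha D-c_0s/n}+C_0n/c_0$. By Markov's inequality, w.o.p.\ the spread is at most $L$ at all times from $s_0=\lceil\alpha nD/c_0\rceil$ to $t$.

Fix bins $i,j$, and split the balls that land in them after time $s_0$ into blocks of $\lceil CL^2\rceil$. By \eqref{eq:p}, each such ball goes to the lighter of the two bins with conditional probability at least $1/2$. By comparison with simple random walk, a block that starts with $|x_i-x_j|\le L$ contains a tie with conditional probability at least $1/2$. So the probability that the first $\lceil L\rceil$ blocks all start this way and contain no tie is at most $2^{-L}$.

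When the spread bound holds, bin $i$ receives at least $(t-s_0)/n-2L$ balls between times $s_0$ and $t$. For large $C_1$ this completes $\lceil L\rceil$ blocks. A union bound over pairs finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:track}}
Let $y(s)=y+s\pi$ and $d(s)=x(s)-y(s)$. For $s\le t$ we have $y_i(s)-y_{i+1}(s)\ge\gamma$. Since $\pi_i=n^{-2}\sum_j(1+\sgn(i-j))$, every nondecreasing function $\varphi$ satisfies
\[
\sum_i(p_i(x)-\pi_i)\varphi(d_i)=\frac1{n^2}\sum_{i<j}\bigl(1+\sgn(x_j-x_i)\bigr)\bigl(\varphi(d_i)-\varphi(d_j)\bigr)\le0 .
\]
Indeed, a pair $i<j$ contributes only if $x_i\le x_j$, and then $d_i\le d_j$.

Take $|\theta|\le1$ and $\varphi(v)=\theta e^{\theta v}$. An increment of $d_i$ lies in $[-1,1]$, has mean $p_i-\pi_i$, and has second moment at most $4/n$. Using $e^v\le1+v+v^2$ on $[-1,1]$,
\[
\E\Bigl[\sum_ie^{\theta d_i(s+1)}\Bigm| x(s)\Bigr]\le(1+4\theta^2/n)\sum_ie^{\theta d_i(s)} .
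\]
With $\theta=\pm\sqrt{nL/u}$, Markov's inequality gives
$\Pr(\|d(s)\|_\infty>\delta+5\sqrt{Lu/n})\le2ne^{-L}$.
Outside these events, $x_i(s)>x_j(s)$ whenever $(j-i)\gamma>2(\delta+5\sqrt{Lu/n})$. This gives the bound on ranks. \qed

\subsection{Proof of Lemma~\ref{lem:mark}}
For each round $r$ and bin $i$, take an independent list of fair bits. Let the $l$th ball of the second batch that lands in bin $i$ survive if the $l$th bit is $1$. This does not change the law of the process. Let $\eta^r_i$ be the sum of the first $\ell$ bits, minus $\ell/2$.

Let $x^r$ be the loads after round $r$, with $x^0=0$. Within round $r$, let $v$ be the loads after the first batch, and let $\kappa$ count the survivors of the second batch in each bin. Then
\[
x^r=v-x^{r-1}+\kappa=-x^{r-1}+\eta^r+\zeta^r,\qquad \zeta^r\triangleq v+\kappa-\eta^r .
\]
Hence $x^r=W^r+Z^r$, where $W^r=\sum_{q\le r}(-1)^{r-q}\eta^q$ and $Z^r=\sum_{q\le r}(-1)^{r-q}\zeta^q$. By Hoeffding's inequality, w.o.p.\ $\|W^r\|_\infty\le\lambda/\sqrt L$ for all $r$.

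\emph{The vector $Z^r$ is nearly constant.} Let $\mathcal E^r_{ij}$ be the event that bins $i,j$ tie during the first batch of round $r$ and $|\zeta^r_i-\zeta^r_j|\le5L$. Exchange the two bins in all insertions of this round after their first tie, and exchange their lists of bits. This preserves the conditional law given earlier rounds, preserves $\mathcal E^r_{ij}$, and negates $\zeta^r_i-\zeta^r_j$. So the variables $(-1)^r(\zeta^r_i-\zeta^r_j)\mathbf 1\{\mathcal E^r_{ij}\}$ are martingale differences bounded by $5L$. By Azuma's inequality, w.o.p.\ all their partial sums are at most $5L\sqrt{LP}\le5\sqrt{L\lambda}$ in absolute value.

Suppose $x^{r-1}$ has spread at most $3\lambda/\sqrt L$. By Lemma~\ref{lem:balance}, w.o.p.\ all pairs tie during the first batch, and the spread after each batch is at most $L$. Each bin then receives $\ell\pm2L$ balls of the second batch, so $|\kappa_i-\eta^r_i-\ell/2|\le2L$. Thus every $\mathcal E^r_{ij}$ holds. By induction, w.o.p.\ for all $r\le P$, the spread of $Z^r$ is at most $5\sqrt{L\lambda}$ and that of $x^r$ is at most $2\lambda/\sqrt L+5\sqrt{L\lambda}\le3\lambda/\sqrt L$.

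\textsc{Mark} inserts at least $m/2$ balls. Lemma~\ref{lem:balance} now gives the claim about its final spread.

\emph{The coordinates of $W=W^P$ are well separated.} They are independent centered binomials with $P\ell$ trials, so each atom has probability at most $CL/\lambda$. By the Chernoff bound, w.o.p.\ every interval between two atoms, of length $h$, contains at most $CnL(h+1)/\lambda+L$ coordinates. Let $\nu$ rank the coordinates of $W$ in decreasing order, and relabel the bins so that $\nu(i)=i$. For a suitable $\gamma=c\lambda/(nL)$,
\[
W_i-W_j\ge2\gamma(j-i)-2\gamma L-1\qquad(i\le j).
\]
Put $y_i=\max_{j\ge i}\{W_j+2\gamma(j-i)\}$. Then $y_i-y_{i+1}\ge2\gamma$ and $0\le y_i-W_i\le2\gamma L+1$. After adding a constant to $y$, we have $\|x^P-y\|_\infty\le2\gamma L+C\sqrt{L\lambda}$.

Since $2a/n^2\le\gamma$, Lemma~\ref{lem:track} applies with $t=a$ and $u=m$. W.o.p., every marked ball sees
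$\|\rho-\nu\|_\infty\le C(L+L^{3/2}n/\sqrt\lambda)$.
Squaring and summing over the bins proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
For $0\le k\le n$, let $Y_s(k)$ be the sum of the $k$ largest loads after $s$ insertions. It is concave in $k$. Let $J_s$ be the rank drawn for ball $s$. Define the \emph{noise} $\Xi_s$ and the \emph{slack} $\Lambda_s$ by
\begin{equation}\label{eq:dec}
\Xi_s(k)=|\{s'\le s:J_{s'}\le k\}|-sQ(k),\qquad Y_s=Y_0+sQ+\Xi_s+\Lambda_s .
\end{equation}
Suppose a ball goes to rank $J$, and let $J^*\le J$ be the smallest rank with the same load. Then $Y(k)$ increases by one exactly for $k\ge J^*$. So $\Lambda(k)$ increases by one for $J^*\le k<J$, and is otherwise unchanged. For $1\le w\le t$, let
\[
S_w=\sum_{k=1}^n\E[\Lambda_t(k)-\Lambda_{t-w}(k)] .
\]
We first show that slack near the end of the run makes the final ranking unpredictable.

\begin{claim}\label{cl:slack}
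$S_w\le6wI/n^2+\sqrt{wI}$. Consequently, $I\ge\min\{n^2S_w/12,\ S_w^2/4\}/w$.
\end{claim}
\begin{proof}
Writing ranks as sums of pairwise comparisons in $\|\rho-\nu\|^2=2\langle\nu,\nu-\rho\rangle$ gives the classical identity \cite{ds}
\[
\|\rho-\nu\|^2=2\sum_{i,j:\ \nu(i)<\nu(j)}(\nu(j)-\nu(i))\,\mathbf 1\{\rho(i)>\rho(j)\}.
\]
If $\rho_s(i)>\rho_s(j)$, then $\rho_t(i)>\rho_t(j)$ with conditional probability at least $1/2$. This is because the bins can change order only through a tie, after which they are exchangeable. Hence $\E\|\rho_s-\nu\|^2\le2I$, and so $\E\|\rho_s-\rho_t\|^2\le6I$, for all $s\le t$.

We have $\sum_kY_s(k)=\sum_ix_i(s)(n+1-\rho_s(i))$ and $\sum_kQ(k)=n+1-\bar J$. Therefore
\begin{align*}
S_w&=\E\bigl[w\bar J-\langle x(t),\rho_t\rangle+\langle x(t-w),\rho_{t-w}\rangle\bigr]\\
&\le\E\bigl[w\bar J-\langle x(t)-x(t-w),\rho_t\rangle\bigr],
\end{align*}
by the rearrangement inequality. Write $x_i(t)-x_i(t-w)=\sum_{s=t-w}^{t-1}\pi_{\rho_s(i)}+\xi_i$. The vector $\xi$ is a sum of martingale differences, with $\E\xi=0$ and $\E\|\xi\|^2\le w$. By \eqref{eq:waste}, the last bound equals
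\[
\frac1{n^2}\sum_{s=t-w}^{t-1}\E\|\rho_s-\rho_t\|^2-\E\langle\xi,\rho_t-\nu\rangle .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\textbf{Part (a).} Take $w=\lfloor n\sigma\rfloor$. For $t-w\le s\le t$ we have $\Gamma(x(s))\le\Gamma(x(t))+\sigma$. So $\Gamma(x(s))\le4\sigma$ with probability at least $1/2$. On this event, at least $n/2$ bins are within $8\sigma$ of the maximum, and their loads take at most $9\sigma$ values.

For each value, at most $n/(100\sigma)+1$ ranks $J$ have $J-J^*<n/(100\sigma)$. This accounts for at most $0.09n+9\sigma\le n/4$ of those bins. Hence at least $n/4$ ranks have $J-J^*\ge n/(100\sigma)$, and they have total probability at least $1/16$. Summing over the $w$ steps gives $S_w\ge cwn/\sigma\ge cn^2$. Claim~\ref{cl:slack} gives $I\ge cn^3/\sigma$.

\textbf{Part (b).} We will show that $\Lambda_t$ often exceeds its mean substantially, whereas $\Lambda_{t-w}$ can exceed that same mean only slightly. The second statement needs two auxiliary facts. The first is a form of the majorization coupling of \cite{abku}.

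\begin{claim}\label{cl:maj}
Let two runs use the same ranks $J_s$, and let $q$ be an integer. If $Y\le Y'+q$ on $\{0,\ldots,n\}$ at some time, the same holds at all later times.
\end{claim}
\begin{proof}
Let $z,z'$ be the loads in decreasing order before a step. A first violation at $k$ requires $Y(k)=Y'(k)+q$, with $Y(k)$ increasing and $Y'(k)$ not. Then $1\le k<J$ and $z_k=\cdots=z_J$. The inequality at $k-1$ gives $z'_k\le z_k$. The inequality at $J$ gives $z'_{k+1}+\cdots+z'_J\ge(J-k)z_k$. Together these force $z'_k=z'_J$. So $Y'(k)$ does increase, a contradiction.
\end{proof}

\begin{claim}\label{cl:ref}
Let $nL\le u\le n^7$. Suppose a run starts within $\ell_\infty$ distance $1$ of a vector $y$ with $y_i-y_{i+1}\ge3u/(2n^2)$ for all $i<n$. After at most $u/2$ insertions, w.o.p.\ its slack is at most $CLn$ at every $k$.
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:track} with $\gamma=u/(2n^2)$. W.o.p., $|\rho_s(i)-i|\le r\triangleq\lfloor24\sqrt{Ln^3/u}\rfloor$ throughout the run.

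Fix $k$. Let $T_s$ be the set of bins with $\rho_s(i)\le k$, and let $T$ be its final value. Let $A_i$ and $A'_i$ count the balls that bin $i$ receives while outside and inside $T_s$, respectively. The increase in $Y(k)$ is at most the number of balls received by $T$. So the slack at $k$ is at most
\[
\sum_{i\in T}A_i-\sum_{i\notin T}A'_i .
\]
Only bins with $k-r<i\le k+r$ contribute. By Freedman's inequality, w.o.p.\ every $A_i$ and $A'_i$ is within $C\sqrt{Lu/n}$ of the sum of its conditional increment probabilities. The display is therefore at most
\[
\sum_s\Bigl(\sum_{i\in T\setminus T_s}\pi_{\rho_s(i)}-\sum_{i\in T_s\setminus T}\pi_{\rho_s(i)}\Bigr)+Cr\sqrt{Lu/n}.
\]
The two inner sums have the same number of terms, at most $r$, and the ranks in them differ by at most $4r$. So the total is at most $4ur^2/n^2+Cr\sqrt{Lu/n}\le CLn$.
\end{proof}

\begin{claim}\label{cl:early}
Let $nL\le w\le t$. W.o.p., for all $k$,
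\[
\Lambda_{t-w}(k)\le\E\Lambda_t(k)+L^2\bigl((t^2/w)^{1/3}+n\bigr).
\]
\end{claim}
\begin{proof}
The function $\bar Y=\E Y_t$ is concave. At time $s=t-u$, by \eqref{eq:dec}, the inequality $\Lambda_s\le\E\Lambda_t+b$ is equivalent to
\begin{equation}\label{eq:inv}
Y_s\le\bar Y-uQ+\Xi_s+b .
\end{equation}
It holds for $u=t$ with $b=0$. We pass from $u>w$ to $u'=\max\{w,\lceil u/2\rceil\}$ and bound the increase in $b$.

By Bernstein's inequality, w.o.p.\ $|\Xi_s(k)-\Xi_s(k')|\le C\sqrt{Lt|k-k'|/n}$ for all $k,k'$. With this $C$, put
\[
\beta=\max_{v\ge0}\bigl(C\sqrt{Ltv}-uv^2/4\bigr)=O\bigl((L^2t^2/u)^{1/3}\bigr).
\]
For each $k$, the function
$k'\mapsto\Xi_s(k)+\beta-\frac u4\bigl(Q(k')-(k'-k)^2/n^2\bigr)$
is affine and lies above $\Xi_s-uQ/4$. Hence the least concave majorant $F$ of $\Xi_s-uQ/4$ is at most $\Xi_s-uQ/4+\beta$. Set $G=\bar Y+F-3uQ/4+b$. By \eqref{eq:inv},
\[
Y_s\le G\le\bar Y-uQ+\Xi_s+b+\beta .
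\]
Since $\bar Y+F$ is concave, the increments $y_k=G(k)-G(k-1)$ satisfy $y_k-y_{k+1}\ge3u/(2n^2)$.

At time $s$, start a second run from the loads $\lceil y_k\rceil$, using the same ranks $J$ as the first. (Negative loads are harmless, as only differences matter.) With $q=\lceil G(0)\rceil$, we have $G\le Y'_s+q\le G+n+1$. At time $s'=t-u'$, Claims~\ref{cl:maj} and \ref{cl:ref} give, w.o.p.,
\begin{align*}
Y_{s'}\le Y'_{s'}+q&\le G+(u-u')Q+\Xi_{s'}-\Xi_s+CLn\\
&\le\bar Y-u'Q+\Xi_{s'}+b+\beta+CLn .
\end{align*}
So \eqref{eq:inv} holds at $u'$ with $b$ increased by $\beta+CLn$. There are $O(\ln n)=O(\sqrt L)$ stages before $u=w$, and the claim follows.
\end{proof}

Now take $w=\lceil t^{5/7}\rceil$. Since $n\le t^{3/7}$, the error term in Claim~\ref{cl:early} is at most $2L^2t^{3/7}$. Let
\[
D=\Lambda_t-\E\Lambda_t=Y_t-\E Y_t-\Xi_t .
\]
The difference $\Lambda_t-\Lambda_{t-w}$ is nonnegative, and w.o.p.\ it is at least $D-2L^2t^{3/7}$. Also $\E D=0$ and $|D|\le t$. Therefore
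\begin{equation}\label{eq:SD}
S_w\ge\frac12\sum_k\E|D(k)|-2L^2nt^{3/7}-1 .
\end{equation}

To bound $D$ from below, we compare second differences. Let $H=\lceil L^5nt^{-1/7}\rceil$. As $n^{7/3}\le t\le n^7$, we have $H\le2L^5nt^{-1/7}\le n/10$. For integers $k\in[n/4,n/2]$, write $\nabla f(k)=2f(k)-f(k-H)-f(k+H)$.

The variable $\nabla\Xi_t(k)$ is a centered sum of $t$ independent copies of
$\mathbf 1\{k-H<J\le k\}-\mathbf 1\{k<J\le k+H\}$.
Each copy has variance $4kH/n^2-4H^4/n^4\ge H/(2n)$. So the sum has variance $V\ge tH/(2n)\ge1$ and fourth moment at most $7V^2$. H\"older's inequality gives
\begin{equation}\label{eq:rough}
\E|\nabla\Xi_t(k)|\ge\sqrt{V/7}\ge cL^{5/2}t^{3/7}.
\end{equation}

Next, let $z_1\ge\cdots\ge z_n$ be the final loads. We have $0\le\nabla Y_t(k)\le H(z_{k-H+1}-z_{k+H})$ and $\Gamma(x(t))\ge0.4(z_1-z_{\lfloor0.6n\rfloor})$. Summing over $k\in[n/4,n/2]$,
\[
\sum_k\nabla Y_t(k)\le2H^2(z_1-z_{\lfloor0.6n\rfloor})\le5H^2\,\Gamma(x(t)).
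\]
By the hypothesis on the gap,
\begin{equation}\label{eq:smooth}
\sum_k\E|\nabla Y_t(k)-\E\nabla Y_t(k)|\le10H^2\,\E\Gamma(x(t))\le40L^2nt^{3/7}.
\end{equation}

From \eqref{eq:rough} and \eqref{eq:smooth},
\[
4\sum_{k=0}^n\E|D(k)|\ge\sum_{n/4\le k\le n/2}\E|\nabla D(k)|\ge cL^{5/2}nt^{3/7}.
\]
Then \eqref{eq:SD} gives $S_w\ge nt^{3/7}\ge n^2$. By Claim~\ref{cl:slack}, $I\ge n^2S_w/(12w)\ge cn^3t^{-2/7}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
For a small enough constant $c$, define
\[
(\sigma,I_*)=\begin{cases}\bigl(\sqrt{a/n}\,/L,\ \ cn^3/\sigma\bigr)&\text{if }a<2n^{7/3},\\[2pt]
\bigl(a^{5/7}/(nL^9),\ \ cn^3a^{-2/7}\bigr)&\text{otherwise.}\end{cases}
\]
In both cases $\sigma\ge L$. Since $a\ge m/(2L^{14})$, we also have
$\sigma\ge L^{-9}\max\{\sqrt{a/n},\,a^{5/7}/n\}\ge2\Delta$.
We claim that in some round of \textsc{Replace}, the expected gap at the moment the system is full exceeds $\sigma$. Suppose not.

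\emph{Waste of the survivors.} Consider a round with $t\ge a/2$, and condition on the history before it, which includes $\nu$. With probability at least $1/2$, the conditional expected gap at the full moment is at most $2\sigma$. One insertion earlier it is then at most $2\sigma+1/n\le3\sigma$. Apply Lemma~\ref{lem:key}(a), with $3\sigma$ in place of $\sigma$, in the first case, and Lemma~\ref{lem:key}(b) in the second. For these histories, $I\ge I_*$. By \eqref{eq:waste}, the survivor of the round has expected waste at least $I_*/(2n^2)$.

There are $a/2$ such rounds, and all other survivors have nonnegative expected waste. So the survivors have total expected waste at least $aI_*/(4n^2)$.

\emph{Waste of the marked balls.} By Lemma~\ref{lem:mark} and \eqref{eq:waste}, its expectation is at most $CaL^3(n+n^3/\lambda)/n^2$. This is at most $aI_*/(8n^2)$. In the first case, use $\sigma\le n$ and $\sigma\le\sqrt\lambda\le\lambda/L^{10}$. In the second, use $a^{2/7}\le n^2/L^4$ and $\lambda\ge a^{4/7}$.

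\emph{Comparison.} For a full system put
\[
\Psi(x)=-\sum_i(x_i-\lambda)\nu(i)=\sum_i(x_i-\lambda)(n-\nu(i)).
\]
The two expressions show that $|\Psi(x)|\le n^2\Gamma(x)$. Also, $\Psi$ differs from the total waste of the balls present by a constant. At the end of \textsc{Mark}, $\E\Psi\ge-n^2(L+1)$ by Lemma~\ref{lem:mark}. The net effect of \textsc{Replace} is to exchange the marked balls for the survivors. So in its last round,
\[
\E\Gamma\ge\frac{aI_*}{8n^4}-L-1\ge cL^2\sigma-L-1>\sigma .
\]
This contradiction proves the claim.

Stop the algorithm at the full moment given by the claim. Its deletion coins are independent of the users' samples, so some fixed outcome of the coins also has expected gap above $\sigma$. The number of steps is $O(Pm+a^2)$, which is at most $m^2$. This proves (a).

The gap is at most $m$. Hence this sequence ends with gap at least $\sigma/2\ge\Delta$ with probability at least $\sigma/(2m)\ge1/m$. Repeat it $\lceil mL\rceil$ times, emptying the system in between. The repetitions are independent and take at most $m^4$ steps. They all fail with probability at most $e^{-L}$. This proves (b). \qed

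\subsection{Proof of Corollary~\ref{cor}}
Part (a) follows from \eqref{eq:rate}. For (b) we use the acyclic side information argument, as applied to shared caches in \cite{pue}. Each file has one subfile for each $\tau$-subset of the virtual caches, stored in exactly those caches. Order the caches by their loads $z_1\ge\cdots\ge z_n$, and give the users distinct demands. For each user of the $k$th cache, select the subfiles of its demand that are stored in none of the first $k$ caches. They form a fraction $\omega_k=\binom{n-k}{\tau}/\binom n\tau$ of the file.

A decoder that knows all unselected subfiles can recover the selected ones from the broadcast, by simulating the users in this order. So the rate is at least $\sum_k\omega_kz_k$. The $\omega_k$ are nonincreasing and sum to $R_c$, and all partial sums of $z_k-\lambda$ are nonnegative. Summation by parts gives
\[
\sum_k\omega_kz_k\ge R_c\lambda+(\omega_1-\omega_2)(z_1-\lambda).
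\]
Finally, $\omega_1-\omega_2=\frac{\tau(n-\tau)}{n(n-1)}\ge\frac MN(1-\frac MN)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Attach to each ball the probability vector \eqref{eq:p} at its insertion. Let $\hat x$ be the sum of these vectors over the balls present. The set of balls present at a given time is fixed in advance. So by Freedman's inequality, w.o.p.\ $\|x-\hat x\|_\infty\le\delta\triangleq C\sqrt{L\lambda}$ at all times. Assume this event.

When $m'$ balls are present, define for $U\subseteq[n]$
\[
V(U)=\sum_{i\in U}\hat x_i+(m-m')Q(|U|)-\lambda|U| .
\]
We show by induction on time that $V(U)\le f(|U|)$ for all $U$, where $f(k)=(\delta+1)k(n-k)$. Initially $V\le0$. Every attached vector gives $U$ mass at least $Q(|U|)$, so a deletion cannot increase $V(U)$.

An insertion increases $V(U)$ by at most $1$. It does so only if some $i\in U$ and $j\notin U$ have $x_i\le x_j$. In that case, before the insertion,
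\[
V(U\setminus\{i\})+V(U\cup\{j\})-2V(U)=\hat x_j-\hat x_i+\frac{2(m-m')}{n^2}\ge-2\delta .
\]
With $k=|U|$, this gives $V(U)\le\frac12(f(k-1)+f(k+1))+\delta=f(k)-1$. So the bound survives the insertion. Taking $U=\{i\}$ yields $x_i\le\lambda+n(\delta+1)\le\lambda+C\sqrt{mn}\ln n$. \qed

\end{document}
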